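# The Price of Planning Without Noise: Sharp Dimension Laws for Deterministic MPC of an Integrator with a Convex Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far a deterministic Model Predictive Control (MPC) actor can be from the optimal path integral policy when its critic is exact and is used only as a terminal cost. The system is a $d$-dimensional single integrator with isotropic Brownian noise and undiscounted quadratic control cost. The task is to finish inside a convex set. For every prediction horizon, the worst-case forward KL divergence between the trajectory distributions is $d\log d+O(d)$. The worst-case reverse KL divergence, which is the excess control cost, is $\Theta(d^2)$ over initial states within $e^d$ noise standard deviations of the goal. The lower bounds are attained by thin polytopes. The upper bounds need no assumption on the smoothness, size or aspect ratio of the goal. For these tasks, the two laws measure the most that the running cost of Deep Value MPC can gain with an exact critic.

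## 1 Introduction

Tasks with a binary reward give a trajectory optimizer little to follow. Actor-critic methods address this by learning a value function and passing it to an MPC actor. Since fast trajectory optimizers are deterministic, the actor plans as if there were no noise and corrects itself by replanning.

Farshidian, Hoeller and Hutter [1] study such an actor as an importance sampler for path integral control. They first use the critic as a terminal cost, or *heuristic function*. They bound the forward divergence $\mathrm{KL}(p^*\|p^\pi)$ through the reverse divergence $\mathrm{KL}(p^\pi\|p^*)$, and bound the latter by a multiple of the critic's error (Theorems 5.1.1 and 5.1.2 of [1]). They then build a running cost from the critic, which makes a deterministic planner optimal when the critic is exact (Proposition 5.2.1 of [1]).

The bound of Theorem 5.1.2 vanishes for an exact critic, which would leave nothing for the running cost to improve. Its proof, however, lets the planner minimize an *expected* cost. It therefore omits the error made by planning without noise. Existing estimates of this error concern a fixed smooth problem as the noise tends to zero [4, 5, 6]. They do not say whether it stays bounded as a goal set becomes small, thin or sharply cornered.

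In this work, we determine the omitted term for an integrator with a convex goal. We construct a simplex on which the reverse divergence is at least $d(d-1)/3-\log d!$, and a cross-polytope on which the forward divergence is at least $\log d!-4d$. Such examples exist for every prediction horizon, with an exact model, an exact critic and continuous replanning.

We also show that convex goals cannot be substantially worse. The forward divergence is at most $\log d!+O(d)$. The reverse divergence is at most $O(d^2)$ plus a term logarithmic in the initial distance to the goal. Thus the excess cost stays bounded even when the goal shrinks and the optimal cost tends to infinity.

## 2 Problem Formulation

The state evolves in $\mathbb R^d$ according to
$$dX_t=u_t\,dt+dB_t,\qquad X_0=x_0,\qquad 0\le t\le1,$$
where $B$ is a standard Brownian motion. The goal $K$ is a closed convex set with nonempty interior. The agent minimizes
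$$\mathbb E\Big[\int_0^1\tfrac12|u_t|^2dt+q_f(X_1)\Big],$$
where $q_f=0$ on $K$ and $q_f=+\infty$ outside $K$.

A problem with duration $T$ and noise covariance $\lambda I$ reduces to this one by measuring time in units of $T$, length in units of $\sqrt{\lambda T}$, and cost in units of $\lambda$.

Throughout, $s=1-t$ is the remaining time and $D=\operatorname{dist}(x_0,K)$. The letter $\xi$ denotes a standard Gaussian vector, and $C$ a universal constant that may change from line to line.

## 3 Preliminaries

**Path Integral Control.** Let $p^0$ be the law of the uncontrolled trajectory. The optimal value and policy are [3]
$$V^*(t,x)=-\log\mathbb P(x+\sqrt s\,\xi\in K),\qquad u^*=-\nabla V^*.$$
The optimal law $p^*$ is $p^0$ conditioned on $X_1\in K$. Also $\nabla V^*(t,x)=(x-k)/s$, where $k\in K$ is the mean of $\mathcal N(x,sI)$ conditioned on $K$.

**Divergences.** All our policies are Lipschitz in $x$ on $[0,t]$ for each $t<1$. By Girsanov's theorem, the divergence between two trajectory laws is $\frac12\mathbb E\int|u-u'|^2dt$, with the expectation under the first law. Hence, for a policy $\pi$ that ends in $K$,
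$$\mathrm{KL}(p^\pi\|p^*)=\mathbb E_\pi\int_0^1\tfrac12|u_t|^2dt-V^*(0,x_0).\tag{1}$$
The forward divergence is the objective of the cross-entropy method. By Jensen's inequality, the normalized importance weight $dp^*/dp^\pi$ has variance at least $e^{\mathrm{KL}(p^*\|p^\pi)}-1$. We also use that KL is jointly lower semicontinuous under weak convergence.

**Convexity.** Let $\Pi$ be the Euclidean projection onto $K$, and let $P(x)=x-\Pi(x)$. Both maps are monotone and 1-Lipschitz. Almost everywhere, $\nabla\Pi$ is symmetric with $0\preceq\nabla\Pi\preceq I$. For $z\in K$,
$$\langle P(x),\Pi(x)-z\rangle\ge0,\qquad |\Pi(x)-z|^2\le|x-z|^2-|P(x)|^2.\tag{2}$$

Suppose that $\psi:\mathbb R^d\to[0,\infty]$ is convex, $\psi(0)=0$, and $z$ has density proportional to $e^{-\psi}$. For $0<a<1$, the inequality $\psi((1-a)z)\le(1-a)\psi(z)$ gives $\mathbb Ee^{a\psi(z)}\le(1-a)^{-d}$. Therefore
$$\mathbb E\psi(z)\le d,\qquad \mathbb E\psi(z)^2\le Cd^2.\tag{3}$$

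**Transport.** We use Talagrand's inequality on path space [11, 12]. If $b$ is the law of a Brownian bridge, then any path law $p$ can be coupled with $b$ so that the difference $\Gamma$ of the two paths satisfies $\mathbb E\int_0^1|\dot\Gamma_t|^2dt\le2\,\mathrm{KL}(p\|b)$.

## 4 The Deterministic Actor

Fix a prediction horizon $H\in(0,1]$. At $(t,x)$, the actor sets $t_f=\min(t+H,1)$ and minimizes
$$\int_t^{t_f}\tfrac12|u|^2d\tau+V^*(t_f,x(t_f))\quad\text{subject to}\quad\dot x=u,\quad x(t)=x,$$
where $V^*(1,\cdot)=q_f$. It applies the initial control and replans continuously. This is the undiscounted heuristic-function actor of [1] with an exact critic. We write $p^\pi$ for its trajectory law.

The planned control is constant in time and satisfies
$$u=-\nabla V^*(t+H,x+Hu)\quad(s>H),\qquad\quad u=\frac{\Pi(x)-x}{s}\quad(s\le H).\tag{4}$$
Once the deadline is in view, the actor aims at the nearest point of the goal, while the optimal policy aims at a conditional mean. We write $Y_t=\Pi(X_t)$.

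## 5 Properties of the Actor

In this section, we give guarantees for every convex goal. Section 6 shows that their dependence on $d$ is sharp.

### 5.1 Cross-Entropy

**Theorem 1.** *In the setting of Sections 2 and 4, for every $K$, $x_0$ and $H$,*
$$\mathrm{KL}(p^*\|p^\pi)\le\log d!+Cd.$$

*Proof.* See Appendix A.2. ∎

### 5.2 Excess Cost

A pointwise comparison of the two controls gives $|u-u^*|^2\le2d/s$, which is not integrable at the deadline. A finite bound requires showing that the actor does not stay near corners of the goal over too many length scales. Our starting point is that, given its endpoint, the trajectory is close to a Brownian bridge.

**Proposition 1.** *Let $H=1$. Let $p^b$ be the law obtained by drawing $X_1$ from the actor's endpoint distribution and joining $x_0$ to it by a Brownian bridge. Then $\mathrm{KL}(p^\pi\|p^b)\le d$.*

*Proof.* See Appendix A.3. ∎

**Theorem 2.** *In the setting of Sections 2 and 4, for every $K$, $x_0$ and $H$,*
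$$\mathrm{KL}(p^\pi\|p^*)\le Cd^2+d\log(1+D^2).$$

*Proof.* See Appendix A.4. ∎

The proof shows that projection onto $K$, seen from the endpoint, has a significant bias at only $O(d)$ scales on average. Consequently, the endpoint typically lies at relative depth at least $e^{-O(d)}$ inside the goal. Each of the $d$ coordinates then pays at most $O(d)$ in extra control cost.

## 6 Worst-Case Examples

**Theorem 3.** *For every $d\ge1$ and $H\in(0,1]$, there is a simplex $K\ni x_0$ for which*
$$\mathrm{KL}(p^\pi\|p^*)\ge\frac{d(d-1)}3-\log d!,$$
*and there is a cross-polytope $K\ni x_0$, possibly not centrally symmetric, for which*
$$\mathrm{KL}(p^*\|p^\pi)\ge\log d!-4d.$$
*Both statements remain true if the actor multiplies its heuristic function by a discount $\gamma^H$ with $0<\gamma<1$.*

*Proof.* See Appendix A.5. ∎

**Mechanism.** The goals have widths $\varepsilon,\varepsilon^2,\dots,\varepsilon^d$. As $\varepsilon\to0$, the actor settles the coordinates one at a time. In settling a coordinate, it ignores how much room is left for the later ones. On a simplex, each choice uses half of the remaining room on average, and every later coordinate pays for this loss. The sum over pairs of coordinates is quadratic in $d$.

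**Sharpness.** Theorems 1–3 give, for every $H$ and as $d\to\infty$,
$$\sup_{K,\,x_0}\mathrm{KL}(p^*\|p^\pi)=d\log d+O(d),\qquad\sup_{K,\,x_0:\ D\le e^d}\mathrm{KL}(p^\pi\|p^*)=\Theta(d^2).$$
On the cross-polytope, the importance weights have variance at least $d!\,e^{-4d}-1$.

**Value of the Running Cost.** With an exact critic and the running cost of Proposition 5.2.1 of [1], the planner returns $u^*$, and both divergences vanish. The suprema above are therefore the largest improvements this running cost can bring on these tasks. Without it, no bound proportional to the critic's error can hold for the deterministic actor.

## 7 Related Work

Lowrey et al. [2] bound the effect of critic error on a planner that optimizes expected return. Farshidian et al. [1] adapt that argument to trajectory distributions. The error studied here remains when the critic is exact.

The closest results concern certainty-equivalent control. Fleming [4] and Messerer et al. [5] show that, for fixed smooth problems, its suboptimality is of fourth order in the noise amplitude. The latter paper also illustrates numerically that this relationship can break down near constraints. Vanden-Eijnden and Weare [6] use replanned deterministic controls for importance sampling, and obtain vanishing relative error in the small-noise limit under regularity assumptions. These works allow more general dynamics. Our bounds are uniform over nonsmooth convex goals and identify the dependence on dimension.

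Nonasymptotic analyses of importance samplers for diffusions include [7, 8]. Recent work designs improved rare-event proposals from sharp asymptotics or local geometry [9, 10]. We know of no earlier worst-case dimension law for the deterministic actor.

The optimal policy is a Föllmer drift [13]. The actor replaces its posterior mean by the convex-constrained least squares estimator, whose risk at a single noise level is studied in [14]. The proof of Proposition 1 uses the entropy and Fisher information calculus of Bakry and Émery [15], with a time weight in the spirit of Perelman's entropy [16]. The volume inequality in Appendix A.2 is classical; see [17]. The mechanism of Theorem 3 resembles known failures of sequential importance sampling [18].

## 8 Conclusion and Future Work

For a noisy integrator with a convex goal and an exact terminal critic, planning without noise costs $d\log d+O(d)$ in forward divergence in the worst case. It costs $\Theta(d^2)$ in reverse divergence when $D\le e^d$. Our examples are highly anisotropic, so better bounds may hold for well-rounded goals. We have not determined whether the term $d\log(1+D^2)$ in Theorem 2 is necessary. Extending the upper bounds to underactuated systems is also open.

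## A Proof of Theorems

### A.1 Basic Estimates and Reduction to $H=1$

**The actor reaches the goal.** In both cases of (4), $u_t=(k_t-X_t)/s$ for some $k_t\in K$. Solving this linear equation gives
$$X_t=sx_0+t\bar k_t+\beta_t,\qquad\bar k_t=\frac st\int_0^t\frac{k_\tau\,d\tau}{(1-\tau)^2}\in K,\qquad\beta_t\sim\mathcal N(0,stI).\tag{5}$$
In particular, $\mathbb E\operatorname{dist}^2(X_t,K)\le s^2D^2+ds$.

When $s\le H$, (2) gives $\langle u_t,X_t-z\rangle\le0$ for all $z\in K$. Itô's formula for $|X-z|^2$, started at time $t$ with $z=Y_t$, and the Burkholder–Davis–Gundy inequality yield
$$\mathbb E\sup_{t\le\tau<1}|X_\tau-Y_t|^2\le C\big(\mathbb E\operatorname{dist}^2(X_t,K)+ds\big).\tag{6}$$
Thus $X_1=\lim_{t\uparrow1}X_t$ exists and belongs to $K$ almost surely. These estimates also hold when $K$ has empty interior.

**Comparison of controls.** For $s>H$, put $U=V^*(t+H,\cdot)$. It is convex by Prékopa's theorem, and $\nabla^2U\preceq I/(s-H)$. Let $z$ have density proportional to $\exp(-U(z)-|z-x|^2/2H)$, with mode $\hat z$. Then
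$$u=\frac{\hat z-x}H=-\nabla U(\hat z),\qquad u^*=\frac{\mathbb Ez-x}H=-\mathbb E\nabla U(z).$$
Strong convexity and (3) give $\mathbb E|z-\hat z|^2\le2dH$. Hence
$$|u-u^*|^2\le2dH\min\{H^{-2},(s-H)^{-2}\}.$$
The interval $[0,1-H]$ therefore contributes at most $2d$ to either divergence. For $s\le H$, applying (3) to $\mathcal N(x,sI)$ conditioned on $K$ gives $|u-u^*|^2\le2d/s$.

**Reduction.** Conditioned on the state at any time $t\ge1-H$, the remaining problem is a rescaled problem with $H=1$. By the chain rule for KL, it suffices to prove Theorem 1 for $H=1$.

For Theorem 2, let $s_*=\min\{H,(1+D^2)^{-1}\}$. The interval $[0,1-s_*]$ contributes at most $2d+d\log(1+D^2)$. By (5), the rescaled remaining problem has expected squared initial distance at most $d+1$. It therefore suffices to prove
$$\mathrm{KL}(p^\pi\|p^*)\le Cd\,(d+D^2)\qquad\text{when }H=1.\tag{7}$$

### A.2 Proof of Theorem 1

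Let $H=1$ and translate so that $\Pi(x_0)=0$. The actor uses $u=-\nabla V$, where $V(t,x)=\operatorname{dist}^2(x,K)/2s$ solves $\partial_tV=\frac12|\nabla V|^2$. Itô's formula applies to this $C^{1,1}$ function by mollification. With Girsanov's theorem it gives
$$\log\frac{dp^\pi}{dp^0}\Big|_{[0,t]}=V(0,x_0)-V(t,X_t)+\frac12\int_0^t\Delta V(\tau,X_\tau)\,d\tau.\tag{8}$$
The corresponding log density of $p^*$ is $V^*(0,x_0)-V^*(t,X_t)$. Enclosing $K$ in a half-space shows that $V^*\ge V$. Subtracting and letting $t\uparrow1$, we obtain
$$\mathrm{KL}(p^*\|p^\pi)\le V^*(0,x_0)-V(0,x_0)-\frac12\,\mathbb E_{p^*}\!\int_0^1\Delta V\,dt.\tag{9}$$

Define $\psi(z)=|z|^2/2-\langle x_0,z\rangle$ on $K$, and $\psi=\infty$ elsewhere. By (2), $-\langle x_0,z\rangle\ge0$ on $K$. With $K'=\{\psi\le d\}$,
$$V^*(0,x_0)-V(0,x_0)=\tfrac d2\log2\pi-\log\!\int e^{-\psi}\le-\log\operatorname{vol}K'+Cd.\tag{10}$$

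There is an orthonormal basis in which the coordinate widths $w_i$ of $K'$ satisfy
$$\textstyle\prod_iw_i\le d!\operatorname{vol}K'.\tag{11}$$
Indeed, take $e_1$ along a diameter, whose length is then $w_1$. The Steiner symmetral of $K'$ contains a double cone of total height $w_1$ over the projection of $K'$ onto $e_1^\perp$. So $\operatorname{vol}K'$ is at least $w_1/d$ times the volume of that projection. Induction gives (11).

Under $p^*$, we can write $X_t=sx_0+ty+\sqrt{st}\,\xi$, where $y$ has density proportional to $e^{-\psi}$ and is independent of $\xi$. Put $\zeta=\sqrt{st}\,\xi-sy$. The inequality $\langle X_t-Y_t,Y_t-y\rangle\ge0$ implies
$$\tfrac12|Y_t-y|^2-s\langle x_0,Y_t\rangle\le\tfrac12|\zeta|^2-s\langle x_0,y\rangle\le s\big(2\psi(y)+|\xi|^2\big).$$
Hence $\psi(Y_t)\le C(\psi(y)+|\xi|^2)$. Both $0$ and $Y_t/(1+\psi(Y_t)/d)$ lie in $K'$, so (3) gives $\mathbb EY_{t,i}^2\le Cw_i^2$.

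For $s\le1/2$, Gaussian integration by parts now yields
$$\mathbb E\,\partial_i\Pi_i(X_t)=\frac{\mathbb E[\xi_iY_{t,i}]}{\sqrt{st}}\le\frac{Cw_i}{\sqrt s}.$$
Every term in $\Delta V=\sum_i(1-\partial_i\Pi_i)/s$ is nonnegative. Therefore
$$\frac12\,\mathbb E_{p^*}\!\int_0^1\Delta V\,dt\ge\sum_i\int_0^{1/2}\Big(1-\frac{Cw_i}{\sqrt s}\Big)_+\frac{ds}{2s}\ge\sum_i\log\frac1{w_i}-Cd.$$
Combining this with (9)–(11) proves the theorem. ∎

### A.3 Proof of Proposition 1

**Smooth terminal costs.** First replace $q_f$ by a smooth convex function $\Phi$ whose derivatives of each order at least two are bounded. The actor uses $-\nabla V$, where
$$V(t,x)=\min_z\{\Phi(z)+|z-x|^2/2s\},\qquad0\preceq\nabla^2V\preceq I/s.$$
The spatial derivatives of $V$ of each order at least two are also bounded, and (8) holds up to $t=1$.

Let $\rho_t$ be the density of $X_t$. Conditioning (8) on $X_t=x$ shows that
$$\log\rho_t(x)+\frac{|x-x_0|^2}{2t}+\frac d2\log2\pi t+V(t,x)-V(0,x_0)$$
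is the logarithm of a Brownian bridge expectation of $\exp(\frac12\int_0^t\Delta V)$. It is $O(t)$ and has bounded spatial derivatives of all orders. This justifies the differentiations, integrations by parts and limit at $t=0$ below.

Put $A=-\nabla^2\log\rho_t$, $h=-\mathbb E\log\rho_t(X_t)$ and $\mathcal I=\mathbb E\operatorname{tr}A$. With the Frobenius inner product, the Fokker–Planck equation gives
$$h'=-\mathbb E\Delta V+\tfrac12\mathcal I,\qquad\mathcal I'=\mathbb E\big[2\langle A,\nabla^2V\rangle-\|A\|^2\big].$$
Let $G=h+ts\,\mathcal I/2$. Completing the square and using $\|\nabla^2V\|^2\le\Delta V/s$, we find
$$\begin{aligned}G'&=-\mathbb E\Delta V+s\,\mathbb E\big[\langle A,I+t\nabla^2V\rangle-\tfrac t2\|A\|^2\big]\\&\le-\mathbb E\Delta V+\frac s{2t}\,\mathbb E\|I+t\nabla^2V\|^2\;\le\;\frac{sd}{2t}-\frac t2\,\mathbb E\Delta V.\end{aligned}$$
Since $s\Delta V\le d$, it follows that $G'+\frac12\mathbb E\Delta V\le d/2t$. As $t\downarrow0$, we have $G(t)=\frac d2\log(2\pi t)+d+o(1)$. Integration gives
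$$h(1)+\frac12\,\mathbb E\int_0^1\Delta V\,dt\le\frac d2\log2\pi+d.$$

Now $\mathrm{KL}(p^\pi\|p^b)=\mathrm{KL}(p^\pi\|p^0)-\mathrm{KL}(\rho_1\|\mathcal N(x_0,I))$. By (8), this equals
$$\mathbb E\Big[V(0,x_0)-\Phi(X_1)-\tfrac12|X_1-x_0|^2\Big]+h(1)+\frac12\,\mathbb E\int_0^1\Delta V\,dt-\frac d2\log2\pi.$$
The bracket is nonpositive by the definition of $V$, so the total is at most $d$.

**Passage to the limit.** Let $\Phi_n$ be a mollification of $\frac n2\operatorname{dist}^2(\cdot,K)$ with $\|\nabla\Phi_n-nP\|_\infty\le1/n$. The planned control solves $u=-\nabla\Phi_n(x+su)$. By monotonicity, it is within $1/n$ of $-P(x)/(s+1/n)$. By monotonicity again, the trajectories generated by these two drifts with the same noise stay within $1/n$ of each other.

The trajectories with drift $-P/(s+1/n)$ converge to $X$ on every $[0,t]$ with $t<1$, and they satisfy (6) uniformly in $n$. They therefore converge uniformly on $[0,1]$, in probability. Thus the trajectory laws and their bridge mixtures both converge weakly. Lower semicontinuity completes the proof. ∎

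### A.4 Proof of Theorem 2

We prove (7). Translate so that $\Pi(x_0)=0$, and put
$$\mu=d+D^2,\qquad y=X_1,\qquad m_t=\mathbb E[y\mid X_{[0,t]}],\qquad r=\sqrt s.$$
Since $\langle u_t,X_t\rangle\le0$, we have $\mathbb E|Y_t|^2\le\mathbb E|X_t|^2\le\mu$.

**Lemma 1.** *On an extended probability space, $X_t=y+r(\xi_r+\zeta_r)$, where each $\xi_r$ is standard Gaussian and independent of $y$. Moreover, $\delta_r=|\zeta_r|+|Y_t-m_t|/r$ satisfies*
$$\mathbb E\int_0^1\delta_r^2\,\frac{dr}r\le C\mu.$$

*Proof.* Apply Talagrand's inequality conditionally on $y$, and use Proposition 1. We obtain
$$X_t=sx_0+ty+(W_s-sW_1)+\Gamma_t,$$
where $W$ is a Brownian motion independent of $y$, $\Gamma_1=0$, and $\mathbb E\int|\dot\Gamma|^2\le2d$. Set $\xi_r=W_s/r$ and $r\zeta_r=s(x_0-y-W_1)+\Gamma_t$. Hardy's inequality gives $\mathbb E\int|\Gamma_t|^2s^{-2}dt\le8d$. This proves the bound for $\zeta_r$.

Next let $dZ_t=dX_t-(y-X_t)\,dt/s$. Under $p^b$, the process $Z$ is a Brownian motion conditionally on $y$. Let $v$ be a bounded simple process, adapted to $X$ and vanishing near $t=1$. Then $\exp(\int v\cdot dZ-\frac12\int|v|^2)$ has mean one under $p^b$. The variational formula for KL gives
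$$d\ge\mathbb E_\pi\Big[\int v\cdot dZ-\frac12\int|v|^2dt\Big]=\mathbb E_\pi\int\Big(\Big\langle v_t,\frac{Y_t-m_t}s\Big\rangle-\frac12|v_t|^2\Big)dt.$$
Taking the supremum over $v$ yields $\mathbb E\int|Y_t-m_t|^2s^{-2}dt\le2d$. ∎

We now view the goal from $y$. For every $r>0$, let $K_r=(K-y)/r$. These sets contain $0$ and shrink as $r$ grows. Let $\Pi_r$ be the projection onto $K_r$, and let $P_r=\mathrm{id}-\Pi_r$. Writing $\mathbb E_\xi$ for Gaussian expectation with $y$ fixed, define
$$F(r)=\mathbb E_\xi|P_r(\xi)|^2,\qquad a_r=\mathbb E_\xi\Pi_r(\xi),\qquad L_r=\mathbb E_\xi\nabla\Pi_r(\xi),\qquad n_r(\xi)=\Pi_r(\xi)-L_r\xi.$$
The function $F$ is nondecreasing with values in $[0,d]$, and $0\preceq L_r\preceq I$. The vector $a_r$ is the bias of the projection at scale $r$.

**Lemma 2.** *For every $y\in K$ and $0<r\le R$:*

1. $\mathbb E_\xi|\Pi_r-\Pi_R|^2\le F(R)-F(r)$.
2. $b_r:=\mathbb E_\xi\langle P_r,\Pi_r\rangle\le F(2r)-F(r)$.
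3. $\mathbb E_\xi|n_r|^2\le2|a_r|^2+b_r$.

*Proof.* Part 1 is (2) applied to $\Pi_R(\xi)\in K_r$.

For part 2, any $k\in K_r$ satisfies
$$|\xi-k/2|^2\ge2\langle P_r,\xi-k/2\rangle-|P_r|^2\ge|P_r|^2+\langle P_r,\Pi_r\rangle.$$
Minimize over $k$ and take expectations.

For part 3, the Hermite expansion of $\Pi_r$ begins with $a_r+L_r\xi$. Let $\beta$ be the $L^2$ norm of the remaining terms. Then
$$\|L_r\|^2+2\beta^2\le\mathbb E_\xi\|\nabla\Pi_r\|^2\le\mathbb E_\xi\operatorname{tr}\nabla\Pi_r=\mathbb E_\xi\langle\xi,\Pi_r\rangle=|a_r|^2+\|L_r\|^2+\beta^2+b_r.$$
Thus $\beta^2\le|a_r|^2+b_r$, while $\mathbb E_\xi|n_r|^2=|a_r|^2+\beta^2$. ∎

The next lemma is the main estimate.

**Lemma 3.** *The total bias $N(y)=\int_0^1|a_r|^2\,dr/r$ satisfies $\mathbb EN(y)\le C\mu$.*

*Proof.* Fix $r\in(0,1)$ and set
$$\sigma=80,\qquad R=2\sigma r,\qquad\chi=F(2R)-F(r),\qquad M=(m_t-y)/r.$$
By Lemma 1, $|M-\Pi_r(\xi_r)|\le\delta_r$.

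Consider the deterministic convex function $\phi(x)=\frac12\mathbb E_\xi\operatorname{dist}^2(x+\sigma r\xi,K)$. Its gradient is 1-Lipschitz, and $\nabla\phi(y)=-\sigma r\,a_{\sigma r}$. Define
$$\Theta(v)=r^{-2}\big[\phi(y+rv)-\phi(y)-r\langle\nabla\phi(y),v\rangle\big].$$
This function is nonnegative and convex, with 1-Lipschitz gradient. Hence $|\nabla\Theta|^2\le2\Theta$, and so $\Theta(v+w)\le2\Theta(v)+|w|^2$.

Since $m_t$ is a conditional mean, $\mathbb E\langle m_t-y,\nabla\phi(m_t)\rangle=0$. It follows that
$$\sigma\,\mathbb E\langle M,a_{\sigma r}\rangle=\mathbb E\langle M,\nabla\Theta(M)\rangle\le\mathbb E\,\Theta(2M)\le2\,\mathbb E\,\Theta(2L_R\xi_r)+4\,\mathbb E|M-L_R\xi_r|^2.\tag{12}$$
We estimate the left side and the two terms on the right.

By Lemma 2, both $a_r$ and $a_{\sigma r}$ are within $\sqrt\chi$ of $a_R$. Conditioning on $y$ therefore gives
$$\mathbb E\langle M,a_{\sigma r}\rangle\ge\tfrac12\mathbb E|a_R|^2-C\,\mathbb E[\chi+\delta_r^2].\tag{13}$$

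Next, $M-L_R\xi_r=n_R(\xi_r)+(\Pi_r-\Pi_R)(\xi_r)+(M-\Pi_r(\xi_r))$. By Lemma 2,
$$\mathbb E|M-L_R\xi_r|^2\le6\,\mathbb E|a_R|^2+C\,\mathbb E[\chi+\delta_r^2].\tag{14}$$

Finally, with $\xi'$ an independent standard Gaussian,
$$\mathbb E_\xi\Theta(2L_R\xi)=\frac{\sigma^2}2\Big[\mathbb E_{\xi,\xi'}\operatorname{dist}^2\big(\xi'+\tfrac2\sigma L_R\xi,\,K_{\sigma r}\big)-F(\sigma r)\Big].$$
Let $\kappa=2/\sigma^2$, so that $I+4L_R^2/\sigma^2\preceq(I+\kappa L_R)^2$. Increasing a Gaussian covariance increases the expectation of a convex function. For an upper bound, we may thus replace the argument of the distance by
$$\xi+\kappa L_R\xi=(1+\kappa)\Pi_R(\xi)+P_R(\xi)-\kappa n_R(\xi).$$
The first term lies in $2K_R=K_{\sigma r}$. Also $P_R=(I-L_R)\xi-n_R$, and $n_R$ is orthogonal to linear functions of $\xi$. The expected squared distance is therefore at most
$$\mathbb E_\xi|P_R-\kappa n_R|^2=F(R)+(2\kappa+\kappa^2)\,\mathbb E_\xi|n_R|^2.$$
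Using $2\kappa+\kappa^2\le3\kappa$ and Lemma 2, we obtain
$$\mathbb E_\xi\Theta(2L_R\xi)\le6|a_R|^2+C\chi.\tag{15}$$

Substituting (13)–(15) into (12) gives
$$40\,\mathbb E|a_R|^2\le36\,\mathbb E|a_R|^2+C\,\mathbb E[\chi+\delta_r^2].$$
Since $|a_R|^2\le d$, we can subtract the first term on the right. Now integrate against $dr/r$. Monotonicity of $F$ gives $\int\chi\,dr/r\le d\log320$, and Lemma 1 bounds the other term. ∎

**Lemma 4.** *If $y\in K$, $y+v\in K$ and $|v|\le1$, then $y-\eta_0v\in K$, where $\eta_0=4^{-1-10^4(d+N(y))}$.*

*Proof.* The function $g(\eta)=\operatorname{dist}(y-\eta v,K)$ is convex, with $0\le g(\eta)\le\eta$ for $\eta\ge0$. Suppose that $g(\eta)>0$ for some $\eta\le1/4$. Let
$$k=\Pi(y-\eta v),\qquad w=\frac{y-\eta v-k}{g(\eta)},\qquad r=\frac{g(\eta)}2,\qquad R=g(2\eta).$$
The midpoint of $k$ and $y+\eta v$ is $y-rw$, so $-w\in K_r$.

Also $K\subset\{x:\langle w,x-y\rangle\le c\}$, where $c=\langle w,k-y\rangle\ge0$. The distance from $y-2\eta v$ to this half-space is $c+2g(\eta)$. Thus $R\ge c+4r$, and $K_R\subset\{x:\langle w,x\rangle\le1\}$.

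Put $\chi=F(R)-F(r)$. The two inclusions, together with (2) and Lemma 2, give
$$\mathbb E_\xi\langle P_R,w\rangle_+\ge\mathbb E(\xi_1-1)_+>0.08,\qquad\mathbb E_\xi\langle P_r,w\rangle_-\le b_r\le\chi.$$
By part 1 of Lemma 2, every $\rho\in[r,R]$ then satisfies
$$|a_\rho|\ge\mathbb E_\xi\langle P_\rho,w\rangle\ge0.08-\chi-2\sqrt\chi.$$
If $\chi\le10^{-4}$, this is at least $0.05$. Since $R\ge4r$, in all cases
$$F(R)-F(r)+\int_r^R|a_\rho|^2\,\frac{d\rho}\rho\ge10^{-4}.$$

For $\eta=4^{-j}$ with $j\ge1$, the intervals $(r,R)$ lie in $(0,1)$. They are disjoint because $g(\eta/2)\le g(\eta)/2$. Hence $g(4^{-j})>0$ for at most $10^4(d+N(y))$ values of $j$. As $g$ is nondecreasing, $g(\eta_0)=0$. ∎

**Choice of coordinates.** Let $K''=K\cap\{|x|\le1\}$. By John's theorem, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset K''-K''\subset\sqrt d\,\mathcal E$. Use its axes as coordinates, and let $w_i\le2$ be its semiaxes. Then
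$$|z_i|\le\sqrt d\,w_i(1+|z|)\qquad(z\in K).\tag{16}$$
For $z\in K$ we have $|z-x_0|\ge|z|$, and $K\cap\{|z|\le j\}\subset jK''$ for $j\ge1$. Therefore
$$e^{-V^*(0,x_0)}\le\sum_{j\ge1}e^{-(j-1)^2/2}j^d\operatorname{vol}K''\le e^{Cd^2}\prod_iw_i.\tag{17}$$

Write $w_ie_i=z-z'$ with $z,z'\in K''$. Apply Lemma 4 to $(z-y)/(1+|y|)$ and $(z'-y)/(1+|y|)$, and take midpoints. With $\vartheta=\eta_0/(2+2|y|)$, this and Lemma 3 give
$$y\pm\vartheta w_ie_i\in K,\qquad\mathbb E\log(1/\vartheta)\le C\mu.\tag{18}$$

**The control cost.** The actor's expected cost is
$$\sum_i\int_0^1\mathbb EQ_{r,i}^2\,\frac{dr}r,\qquad Q_r=\frac{X_t-Y_t}r=P_r(\xi_r+\zeta_r).$$
We split the $i$th integral at $r_i=\min(1,\mu w_i)$.

By (16), $\|Y_{\tau,i}\|_{L^2}\le2\mu w_i$ for all $\tau$. Equation (5), with $k_\tau=Y_\tau$, then gives $\|Q_{r,i}\|_{L^2}\le1+r|x_{0,i}|+4\mu w_i/r$. Since $r_i\ge w_i/2$,
$$\int_{r_i}^1\mathbb EQ_{r,i}^2\,\frac{dr}r\le\log\frac1{w_i}+C(1+x_{0,i}^2).\tag{19}$$

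For $r<r_i$, use
$$Q_{r,i}^2\le2P_{r,i}(\xi_r)^2+2\big(Q_{r,i}-P_{r,i}(\xi_r)\big)^2.$$
Summed over $i$, the second terms are at most $2\delta_r^2$. They contribute at most $C\mu$ in total by Lemma 1.

For the first terms we have two bounds. The Gaussian Poincaré inequality gives $\mathbb E_\xi P_{r,i}^2\le1+a_{r,i}^2$. From (2) and (18),
$$\frac{\vartheta w_i}r\,|P_{r,i}|\le\langle P_r,\Pi_r\rangle\le\frac{|\xi|^2}4,$$
so also $\mathbb E_\xi P_{r,i}^2\le(rd/\vartheta w_i)^2$. Use the second bound for $r\le\vartheta w_i/d$ and the first for larger $r$. This yields
$$\int_0^{r_i}\mathbb E_\xi P_{r,i}^2\,\frac{dr}r\le1+\log\frac{d\mu}\vartheta+\int_0^1a_{r,i}^2\,\frac{dr}r.$$
By (18) and Lemma 3, the expected sum over $i$ is at most $Cd\mu$.

Adding (19), the expected cost is at most $\sum_i\log(1/w_i)+Cd\mu$. Equations (1) and (17) now give (7). ∎

### A.5 Proof of Theorem 3

**A scalar limit.** Consider the one-dimensional actor with goal $[0,1]$, initial state $x$, remaining time $\tau$, and the deadline in view. We claim that its endpoint law converges in total variation to a fixed law $\nu$ whenever $\tau\to\infty$ and $x/\tau\to0$.

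Its drift differs by at most $1/s$ from that of a Brownian bridge to $0$. Up to remaining time $s_0$, the divergence between the two laws is therefore at most $1/(2s_0)$. At that time, the bridge has law $\mathcal N(xs_0/\tau,\,s_0(1-s_0/\tau))$, which tends to $\mathcal N(0,s_0)$. By Pinsker's inequality and the Markov property, the endpoint laws along any two such sequences are asymptotically within $s_0^{-1/2}$ in total variation. Since $s_0$ is arbitrary, the claim follows.

By reflection, $\nu$ is symmetric about $1/2$. It is absolutely continuous, because the approximating laws are so by Theorem 2.

**The goals.** Fix $\theta\in[0,1)$. Let $j(v)=v/(1-\theta)$ for $v\ge0$ and $j(v)=|v|/\theta$ for $v<0$, with the latter equal to $\infty$ if $\theta=0$. Define
$$S=\Big\{z:\sum_ij(z_i)\le1\Big\},\qquad\Lambda=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d),\qquad K=\Lambda S,\qquad x_0=0.$$
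The set $S$ is a simplex for $\theta=0$ and a cross-polytope otherwise.

Given $z_1,\dots,z_{i-1}$, the coordinate $z_i$ ranges over $\ell_i(z)[-\theta,1-\theta]$, where $\ell_i(z)=1-\sum_{l<i}j(z_l)$. The recursion $z_i=\ell_i(z)(U_i-\theta)$ defines a bijection $\mathcal T$ from $(0,1)^d$ onto the interior of $S$. Under $\mathcal T$, the uniform law on $S$ corresponds to independent $U_i$ with densities $f_{d-i+1}$, where
$$f_k(v)=k\big(1-j(v-\theta)\big)^{k-1},\qquad0<v<1.$$
Under $p^*$, the vector $\Lambda^{-1}X_1$ converges to this uniform law as $\varepsilon\to0$.

**Lemma 5.** *Under $p^\pi$, the vector $\Lambda^{-1}X_1$ converges in law to $\mathcal T(U)$, where the $U_i$ are independent with law $\nu$. This also holds with a discounted heuristic function.*

*Proof.* Implicit constants in this proof may depend on $d$, $H$ and $\theta$.

With or without discount, the control before time $1-H$ has the form $\alpha_t(k_t-X_t)$, with $k_t\in K$ and $0\le\alpha_t\le1/H$. So $\mathbb E|X_{1-H}|^2$ is bounded uniformly in $\varepsilon\le1$. After that time the discount has no effect. Restarting (5) and (6) at time $1-H$ gives
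$$\mathbb E\sup_{\tau\ge t}|X_\tau-Y_t|^2=O(s)\qquad(s\le H).\tag{20}$$

We argue by induction on the coordinate $i$. Let $t_i=1-\varepsilon^{2i-1}$ and
$$z=\Lambda^{-1}Y_{t_i},\qquad\ell=\ell_i(z),\qquad J=\varepsilon^i\ell\,[-\theta,1-\theta].$$
These quantities are known at time $t_i$. The estimates below are uniform over $t\ge t_i$.

By (20), the first $i-1$ coordinates of $\Lambda^{-1}Y_t$ are within $O_{\mathbb P}(\varepsilon^{1/2})$ of those of $z$. This includes $Y_1=X_1$. The induction hypothesis therefore applies to $z_{<i}$, and $\mathbb P(\ell=0)\to0$. Moreover, the interval
$$J_t=\varepsilon^i\ell_i(\Lambda^{-1}Y_t)[-\theta,1-\theta]$$
has endpoints within $O_{\mathbb P}(\varepsilon^{i+1/2})$ of those of $J$.

Let $c_t$ be the projection of $X_{t,i}$ onto $J_t$. The point $(Y_{t,<i},c_t,0,\dots,0)$ belongs to $K$, and $Y_{t,i}\in J_t$. By (2) in one dimension and the optimality of $Y_t$,
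$$\begin{aligned}|Y_{t,i}-c_t|^2&\le|X_{t,i}-Y_{t,i}|^2-|X_{t,i}-c_t|^2\\&\le|X_{t,>i}|^2-|X_{t,>i}-Y_{t,>i}|^2\\&\le2|X_{t,>i}|\,|Y_{t,>i}|=O_{\mathbb P}\big(\varepsilon^{i-1/2}\varepsilon^{i+1}\big).\end{aligned}$$
Hence $Y_{t,i}$ is within $O_{\mathbb P}(\varepsilon^{i+1/4})$ of the projection of $X_{t,i}$ onto $J$.

Start a scalar actor $\tilde X$ at time $t_i$ from $X_{t_i,i}$, with goal $J$, driven by the $i$th coordinate of $B$. Its drift is nonincreasing in the state. The preceding estimate gives
$$|X_{t_{i+1},i}-\tilde X_{t_{i+1}}|\le O_{\mathbb P}(\varepsilon^{i+1/4})\int_{t_i}^{t_{i+1}}\frac{dt}s=o_{\mathbb P}(\varepsilon^i).$$
After $t_{i+1}$, both processes move by $O_{\mathbb P}(\varepsilon^{i+1/2})$, by (20) and by (5)–(6) for $\tilde X$. Thus $X_{1,i}=\tilde X_1+o_{\mathbb P}(\varepsilon^i)$.

On $\{\ell>0\}$, rescale $J$ to $[0,1]$. The scalar problem then has remaining time $\tau=1/(\varepsilon\ell^2)\ge1/\varepsilon$, and its initial state satisfies $x/\tau=O_{\mathbb P}(\varepsilon^{1/2})$. Given the past at $t_i$, the law of $\theta+\tilde X_1/(\varepsilon^i\ell)$ therefore tends to $\nu$ in total variation, in probability. This supplies an independent $U_i$ and completes the induction. ∎

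By data processing and lower semicontinuity,
$$\liminf_{\varepsilon\to0}\mathrm{KL}(p^\pi\|p^*)\ge\sum_{k=1}^d\mathrm{KL}(\nu\|f_k),\qquad\liminf_{\varepsilon\to0}\mathrm{KL}(p^*\|p^\pi)\ge\sum_{k=1}^d\mathrm{KL}(f_k\|\nu).$$

**Reverse divergence.** Take $\theta=0$. Since $\nu$ has mean $1/2$, Jensen's inequality gives
$$\mathrm{KL}(\nu\|f_k)=\mathrm{KL}(\nu\|f_1)-\log k-(k-1)\,\mathbb E_\nu\log(1-U)\ge(k-1)\log2-\log k.$$
The sum over $k$ is at least $\frac{\log2}2d(d-1)-\log d!$. Since $\frac{\log2}2>\frac13$, the first claim holds for small $\varepsilon$ when $d\ge2$. It is trivial when $d=1$.

**Forward divergence.** By the Hardy–Littlewood maximal inequality, the set of $\theta$ with $\sup_{h>0}\nu([\theta-h,\theta+h])/2h>4$ has Lebesgue measure at most $3/4$. Choose $\theta\in(0,1)$ outside this set. Then
$$\mathbb E_\nu e^{-k|U-\theta|}\le\int_0^\infty8h\,ke^{-kh}\,dh=\frac8k,\qquad\mathbb E_{f_k}|U-\theta|\le\mathbb E_{f_k}\,j(U-\theta)=\frac1{k+1}.$$
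The variational formula for KL, with test function $-k|U-\theta|$, gives
$$\mathrm{KL}(f_k\|\nu)\ge\log k-1-\log8.$$
Since $1+\log8<4$, summing over $k$ proves the second claim for small $\varepsilon$. ∎
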